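# A Short Proof of the Convergence Rates of Iterative Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Astete-Morales, Cauwet, Liu and Teytaud obtained regret rates for three noise models from one theorem: if the estimator of the optimum has low squared error, then their iterative algorithm stays, with high probability, in a shrinking sequence of balls.

We prove this theorem by taking the expectation of one pathwise inequality. The proof (i) needs no induction and (ii) gives a smaller threshold on the number of revaluations. A second pathwise inequality (iii) verifies the hypothesis for the Hessian-based estimator and replaces the three technical lemmas of the original analysis. The rates for simple and cumulative regret follow.

*Keywords:* Noisy optimization, regret, Newton's method

## 1. Introduction

In noisy optimization one minimizes $F(x)=\mathbb E_\omega f(x,\omega)$, with $x\in\mathbb R^d$, using only independent evaluations of $f$. This note gives a simpler proof of Theorem 3.1 of Astete-Morales et al. (2016), hereafter ACLT, and of the rates they derive from it. No result of the cited literature is used in the proofs.

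We first fix the performance criteria, then discuss earlier work, the two ideas of the proof and the results.

### 1.1. Framework

We translate so that the optimum is $x^*=0$ and $F(0)=0$. Let $x'_m$ be the $m$-th evaluated point and $\tilde x_m$ the recommendation after $m$ evaluations. Given $\delta\in(0,1)$, let $UR_m$, $SR_m$ and $CR_m$ be the $1-\delta$ quantiles of
$$\|x'_m\|,\qquad F(\tilde x_m),\qquad \sum_{j\le m}F(x'_j).$$
These are the uniform rate, the simple regret and the cumulative regret. The *slope* of such a sequence $X$ is $s(X)=\limsup_m \log X_m/\log m$.

A parameter $z\in\{0,1,2\}$ describes the noise. In the applications, the variance of $f(x,\omega)$ is $O(\|x\|^{2z})$ near the optimum.

### 1.2. State of the art

For $z=0$, the simple regret slope $-2/3$ goes back to Dupač (1957), and Fabian (1967) approaches $-1$ under higher smoothness. Shamir (2013) shows that $1/2$ is the optimal slope for cumulative regret. Yu et al. (2024) determine the minimax simple regret for strongly convex functions with Lipschitz Hessian, using a different Newton-type algorithm.

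ACLT treat the three values of $z$ together, for an arbitrary estimator with low squared error. Theirs is the closest work and, to our knowledge, the only earlier proof of the theorem. It assigns a failure budget to each iteration and carries a confidence level through an induction, with a conditional Markov inequality at each step. Applying it to Newton's method takes three more lemmas: expansions of the finite differences, a probability bound for the least eigenvalue of the estimated Hessian, and a conditional error estimate.

Our tools are classical.

- Looking at the first exit from a set is the idea behind Kolmogorov's maximal inequality. Mertikopoulos et al. (2020, Appendix D) use it for the local stability of stochastic gradient descent.
- Splitting the error of a Newton step into gradient and Hessian errors is standard; see Bollapragada et al. (2016).
- Bounding finite differences through errors in function values is also standard; see Conn et al. (2009) and the review of Berahas et al. (2026).

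### 1.3. Motivation & key ideas

#### 1.3.1. Counting crossings

A sequence that starts inside the balls and later leaves them must take a step from inside to outside. The low squared error assumption controls every step taken from inside, whatever happened before. It is therefore enough to add up these steps. The second moment bound and the convergent series are those of ACLT, but the induction, the failure budgets and the conditioning on past success are not needed.

#### 1.3.2. One bound for accepted and rejected Newton steps

The Newton step is rejected when the estimated Hessian has a small eigenvalue. This can only happen when the Hessian error is large, and then the usual error bound for an *accepted* step already exceeds the error of staying in place. The bound thus holds for every outcome, and the probability of rejection never has to be estimated.

### 1.4. Summary of results

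Theorem 3.1 is the main theorem of ACLT, with an explicit failure probability. Its proof uses only the definitions of Section 2.1. The original statement suppresses a dependence among the constants which is present in the original proof. We display this dependence and show that it cannot be removed.

Property 2.1 verifies the hypothesis for both estimators of ACLT. Corollaries 3.2 and 3.3 recover their regret slopes.

## 2. The Iterative Noisy Optimization Algorithm (INOA)

Section 2.1 recalls the algorithm and the assumption introduced by ACLT. Section 2.2 treats their two examples.

### 2.1. General framework

INOA is built on two routines. SAMPLER$(x,\sigma,i)$ returns a point at distance at most $2\sigma$ from $x$. OPT receives $x$, together with $r$ sampled points and their noisy values, and returns an estimate $x^{\rm opt}$ of the optimum.

> **Algorithm 1 (INOA).** The inputs are $A,\alpha>0$, $\beta\ge0$, a positive integer $B$ and a point $x_1$. For $n=1,2,\dots$:
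>
> 1. Set $\sigma_n=An^{-\alpha}$ and $r_n=B\lceil n^\beta\rceil$.
> 2. For $i\le r_n$, evaluate $f$ at $x_{n,i}=\text{SAMPLER}(x_n,\sigma_n,i)$ and call the result $y_{n,i}$.
> 3. Set $x_{n+1}=\text{OPT}(x_n,(x_{n,i},y_{n,i})_{i\le r_n})$.
>
> The recommendation is always the latest iterate.

**Definition 2.1 (Low squared error, LSE).** *Let $C,U>0$ and let $S$ be a set of pairs $(r,\sigma)$. The routines satisfy LSE for $f,C,U,S$ if*
$$\mathbb E\|x^{\rm opt}\|^2\le U\sigma^{2z-2}/r\qquad\text{whenever }(r,\sigma)\in S\text{ and }\|x\|\le C\sigma .$$

The randomness used at iteration $n$ is independent of $x_n$. So if $(r_n,\sigma_n)\in S$, integrating the definition over $x_n$ gives
$$\mathbb E\big[\|x_{n+1}\|^2\,\mathbf 1\{\|x_n\|\le C\sigma_n\}\big]\le v_n:=U\sigma_n^{2z-2}/r_n. \tag{1}$$

### 2.2. Examples of algorithms verifying the LSE assumption

In both examples, SAMPLER cycles through a set $E$ of $N$ points, and $\hat y(u)$ is the mean of the evaluations at $u\in E$. With $(e_j)$ the canonical basis, put
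$$\hat g_j=\frac{\hat y(x+\sigma e_j)-\hat y(x-\sigma e_j)}{2\sigma},\qquad 
\hat h_{jk}=\frac1{4\sigma^2}\sum_{a,b=\pm1}ab\;\hat y(x+a\sigma e_j+b\sigma e_k).$$

**Example 1 (gradient step).** Take $E=\{x\pm\sigma e_j\}$ and $x^{\rm opt}=x-\hat g/2$.

**Example 2 (Newton step).** Take $E=\{x\pm\sigma e_j\}\cup\{x\pm\sigma e_j\pm\sigma e_k: j\le k\}$ and fix $c_0>0$. If all eigenvalues of the symmetric matrix $\hat h$ exceed $c_0$, set $x^{\rm opt}=x-\hat h^{-1}\hat g$. Otherwise set $x^{\rm opt}=x$.

ACLT list only $j<k$ in $E$. We include $j=k$ because their formula for the diagonal of $\hat h$ uses these points.

Let $q(u)=\frac12u^\top hu$, where $h$ is symmetric with all eigenvalues at least $2c_0$. We assume that, for some $\rho\in(0,\infty]$, $M\ge0$ and $V>0$,
$$|F(u)-q(u)|\le M\|u\|^3\quad\text{and}\quad \operatorname{Var}f(u,\omega)\le V\|u\|^{2z}\qquad\text{for }\|u\|\le\rho. \tag{2}$$
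For Example 1 we also take $h=2I$ and $c_0=1$. This covers Frameworks 1 and 2 of ACLT.

**Property 2.1.** *Assume Eq. 2 and fix $C>0$. There are constants $U_1,U_2$, with $U_1=0$ if $M=0$, such that for $r\ge N$, $\sigma\le\sigma_0:=\rho/(C+2)$ and $\|x\|\le C\sigma$,*
$$\mathbb E\|x^{\rm opt}\|^2\le U_1\sigma^4+U_2\,\sigma^{2z-2}/r .$$
*Hence, for any $K>0$, LSE holds with $U=U_1K+U_2$ on those pairs $(r,\sigma)$ which also satisfy $r\sigma^{6-2z}\le K$. If $M=0$, this last restriction is not needed.*

**Proof:** We claim that, for every outcome of the evaluations,
$$c_0\|x^{\rm opt}\|\le\|\hat h-h\|\,\|x\|+\|\hat g-hx\|, \tag{3}$$
where matrices carry the operator norm.

- If the Newton step is accepted, then $\hat hx^{\rm opt}=(\hat h-h)x-(\hat g-hx)$ and $\|\hat hx^{\rm opt}\|\ge c_0\|x^{\rm opt}\|$.
- If it is rejected, some unit vector $w$ has $w^\top\hat hw\le c_0$, while $w^\top hw\ge2c_0$. So $\|\hat h-h\|\ge c_0$, and $x^{\rm opt}=x$.
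- In Example 1, $x^{\rm opt}=-(\hat g-hx)/2$, so Eq. 3 holds without the Hessian term.

Let $\varepsilon=\max_{u\in E}|\hat y(u)-q(u)|$. The difference formulas, applied to $q$, return exactly $hx$ and $h$. The entries of $\hat g-hx$ and $\hat h-h$ are therefore at most $\varepsilon/\sigma$ and $\varepsilon/\sigma^2$ in absolute value. Eq. 3 gives
$$\|x^{\rm opt}\|\le L\varepsilon/\sigma,\qquad L=d(C+1)/c_0. \tag{4}$$
Each $u\in E$ has norm at most $R\sigma$, where $R=C+2$, and is evaluated at least $\lfloor r/N\rfloor\ge r/(2N)$ times. Adding squared bias and variance, we get
$$\mathbb E\varepsilon^2\le\sum_{u\in E}\mathbb E\big(\hat y(u)-q(u)\big)^2\le NM^2(R\sigma)^6+2N^2V(R\sigma)^{2z}/r. \tag{5}$$
The result follows with $U_1=L^2NM^2R^6$ and $U_2=2L^2N^2VR^{2z}$. □

## 3. Convergence Rates of INOA

Section 3.1 proves the main theorem. Section 3.2 converts it into slopes, and Section 3.3 specializes them to Example 2.

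### 3.1. Rates for various noise models

**Theorem 3.1 (Rates for various noise models).** *Suppose that LSE holds for $f,C,U,S$, that $S$ contains every $(r_n,\sigma_n)$, that $\|x_1\|\le CA$, and that*
$$p:=\beta+\alpha(2z-4)>1.$$
*Put $\Gamma=4^\alpha A^{2z-4}\zeta(p)$, where $\zeta(p)=\sum_{n\ge1}n^{-p}$. Then the event*
$$G=\big\{\|x_n\|\le C\sigma_n\text{ and }\|x_{n,i}\|\le(C+2)\sigma_n\text{ for all }n\text{ and all }i\le r_n\big\}$$
*fails with probability at most $\Gamma U/(BC^2)$. In particular, $\mathbb P(G)>1-\delta$ whenever $B>B_0:=\Gamma U/(\delta C^2)$.*

**Proof:** Let $Z_n=\|x_n\|^2/(C\sigma_n)^2$. Since $\|x_{n,i}-x_n\|\le2\sigma_n$, the event $G$ says exactly that $Z_n\le1$ for all $n$. We have $Z_1\le1$, so if $G$ fails then $Z_n\le1<Z_{n+1}$ for some $n$. Thus
$$\mathbf 1_{\overline G}\le\sum_{n\ge1}Z_{n+1}\mathbf 1\{Z_n\le1\}. \tag{6}$$
Take expectations, and use Eq. 1, $\sigma_{n+1}\ge2^{-\alpha}\sigma_n$ and $r_n\ge Bn^\beta$:
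$$\mathbb P(\overline G)\le\sum_{n\ge1}\frac{U\sigma_n^{2z-2}}{r_nC^2\sigma_{n+1}^2}\le\frac{4^\alpha U}{BC^2}\sum_{n\ge1}\frac{\sigma_n^{2z-4}}{n^\beta}=\frac{\Gamma U}{BC^2}.\qquad\square$$

**Remark (the constants).** The statement in ACLT describes $B_0$ as depending only on $\alpha,\beta,A$, and introduces $C$ both in the LSE assumption and after $\delta$. Our bound covers both orders of choice.

(a) *The constants $C,U,\delta$ are fixed first.* This is what ACLT prove. The threshold at the end of their proof is
$$\frac{UA^{2z-4}\zeta(p)}{\delta C^2}\,\sup_{n\ge1}\Big(\frac{n+1}{n}\Big)^{p+2\alpha}=2^p\,\frac{\Gamma U}{\delta C^2},$$
which is $2^p$ times ours.

(b) *The constant $B$ is fixed first, and $C$ is chosen after $\delta$.* If LSE holds for every $C$ with the same $U$, then no threshold on $B$ is needed: take $C=\sqrt{\Gamma U/(B\delta)}$.

If LSE is known for only one $C$, then $B$ cannot in general be independent of $\delta$. To see this, run Example 1 with $d=1$, $z=0$, $A=1$, $x_1=0$ and any $B\ge2$ on
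$$f(x,\omega)=\min(x^2,4)+\omega\,\mathbf 1\{|x|\le2\},\qquad\omega\text{ standard Gaussian}.$$
For $|x|\le\sigma\le1$ and $r\ge2$, the output $x^{\rm opt}$ is a centered Gaussian with variance
$$\frac{\lceil r/2\rceil^{-1}+\lfloor r/2\rfloor^{-1}}{16\sigma^2}\le\frac1{r\sigma^2}.$$
So LSE holds with $C=U=1$, and $\mathbb P(|x_2|>3)>0$. When $|x_2|>3$, all later evaluations equal $4$ and the iterate never moves again. For $\delta<\mathbb P(|x_2|>3)$, the conclusion therefore fails for every constant $C$.

### 3.2. Application: the general case

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that $\mathbb P(G)>1-\delta$, as is the case when $B>B_0$. Suppose also that $F(u)\le\Lambda\|u\|^2$ for some $\Lambda>0$ and all $\|u\|\le(C+2)A$. Then*
$$s(SR)\le-\frac{\beta+\alpha(2z-2)}{\beta+1},\qquad s(CR)\le\frac{\max(0,1+\beta-2\alpha)}{\beta+1},\qquad s(UR)\le-\frac{\alpha}{\beta+1}.$$

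**Proof:** After $m$ evaluations, $n=\Theta(m^{1/(\beta+1)})$ iterations are complete and $\tilde x_m=x_{n+1}$. The bounds that define $G$ give $UR_m=O(n^{-\alpha})$ and
$$CR_m\le\Lambda(C+2)^2\sum_{k\le n+1}r_k\sigma_k^2=O\big(n^{\max(0,1+\beta-2\alpha)}\log n\big).$$
Let $\eta=\delta-\mathbb P(\overline G)>0$. By Eq. 1, $\mathbb E[F(x_{n+1})\mathbf 1_G]\le\Lambda v_n$. Markov's inequality gives
$$\mathbb P\big(F(x_{n+1})>\Lambda v_n/\eta\big)\le\mathbb P(\overline G)+\eta=\delta.$$
Hence $SR_m\le\Lambda v_n/\eta=O(n^{-\beta-\alpha(2z-2)})$. Taking logarithms gives the three slopes. □

### 3.3. Application: the smooth case

**Corollary 3.3.** *Consider Example 2 under Eq. 2. Fix $C$ and $\delta$, and let*
$$(4-2z)\alpha+1<\beta\le(6-2z)\alpha.$$
*For every small enough $A$, and then every large enough $B$, the bounds of Corollary 3.2 hold whenever $\|x_1\|\le CA$. If $M=0$, the upper bound on $\beta$ is not needed and any $A\le\sigma_0$ is allowed.*

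**Proof:** Take $A\le\sigma_0$ and $B\ge N$. Eq. 2 provides $\Lambda$. We have $r_n\sigma_n^{6-2z}\le K:=2BA^{6-2z}$, so Property 2.1 and Theorem 3.1 give
$$\mathbb P(\overline G)\le\frac{4^\alpha\zeta(p)}{C^2}\Big(2U_1A^2+\frac{U_2A^{2z-4}}{B}\Big).$$
This is less than $\delta$ when $A$ is small and $B$ is large. If $M=0$, then $U_1=0$ and no bound on $r_n\sigma_n^{6-2z}$ is required. □

Table 1 lists the resulting slopes, which include all those that ACLT tabulate for INOA. As in their table, each entry is a limit of upper bounds, approached by taking the indicated parameter large.

**Table 1.** Slopes for Example 2.

| Noise | Parameters | $s(SR)$ | $s(CR)$ | $s(UR)$ |
|---|---|---|---|---|
| $z=0$, tuned for CR | $\beta=4\alpha+2$, $\alpha\to\infty$ | $-1/2$ | $1/2$ | $-1/4$ |
| $z=0$, tuned for SR | $\beta=6\alpha$, $\alpha\to\infty$ | $-2/3$ | $2/3$ | $-1/6$ |
| $z=0$, quadratic $F$ | $\alpha=1$, $\beta\to\infty$ | $-1$ | $1$ | $0$ |
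| $z=1$ | $\beta=2\alpha+2$, $\alpha\to\infty$ | $-1$ | $0$ | $-1/2$ |
| $z=2$ | $\beta=2$, $\alpha\to\infty$ | $-\infty$ | $0$ | $-\infty$ |

**Remark.** In Corollary 3.3, $A$ can be chosen independently of $\delta$. Take $A\le\sigma_0$ with $2^{\alpha+1}LMR^3A\le C$, and let $\xi_n=\max_{u\in E}|\hat y(u)-F(u)|$ at iteration $n$. When $\|x_n\|\le C\sigma_n$, Eq. 4 gives
$$\|x_{n+1}\|\le LMR^3\sigma_n^2+L\xi_n/\sigma_n\le C\sigma_{n+1}/2+L\xi_n/\sigma_n .$$
By the computation in Eq. 5, the last term has conditional second moment at most $U_2\sigma_n^{2z-2}/r_n$. Eq. 6 also holds for $Z_n=\max\big(0,\,2\|x_n\|/(C\sigma_n)-1\big)^2$, because the events $\{Z_n\le1\}$ are unchanged. Taking expectations gives $\mathbb P(\overline G)\le4\Gamma U_2/(BC^2)$, which tends to $0$ as $B$ grows.

## 4. Conclusion and further work

The analysis of INOA rests on two deterministic inequalities. Eq. 6 proves the main theorem for every estimator with low squared error. Eq. 3 shows that the Newton step is such an estimator, without any estimate of its probability of rejection. Only second moments of the noise are used. As in ACLT, the results are local: the initial point must lie within distance $CA$ of the optimum.

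**Further work.** Eq. 6 does not depend on the polynomial form of $\sigma_n$ and $r_n$, and Eq. 4 is all that is needed from OPT. Natural next steps are to treat schedules chosen from the observed noise, and to establish Eq. 4 for other surrogate models.

## References

Astete-Morales, S., Cauwet, M.-L., Liu, J., Teytaud, O., 2016. Simple and cumulative regret for continuous noisy optimization. Theoretical Computer Science 617, 12–27.

Berahas, A. S., Cao, L., Scheinberg, K., 2026. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.

Bollapragada, R., Byrd, R., Nocedal, J., 2016. Exact and inexact subsampled Newton methods for optimization. arXiv:1609.08502.

Conn, A. R., Scheinberg, K., Vicente, L. N., 2009. Introduction to Derivative-Free Optimization. SIAM.

Dupač, V., 1957. O Kiefer-Wolfowitzově aproximační methodě. Časopis pro pěstování matematiky 82 (1), 47–75.

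Fabian, V., 1967. Stochastic approximation of minima with improved asymptotic speed. Annals of Mathematical Statistics 38, 191–200.

Mertikopoulos, P., Hallak, N., Kavis, A., Cevher, V., 2020. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.

Shamir, O., 2013. On the complexity of bandit and derivative-free stochastic convex optimization. In: COLT 2013, pp. 3–24.

Yu, Q., Wang, Y., Huang, B., Lei, Q., Lee, J. D., 2024. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: Minimax sample complexity. arXiv:2406.19617.
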